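# A Short Derivation of the Efficient Influence Function for Survival Mediation with Time-Dependent Mediators

Claude

*Autonomous unpublished manuscript*

**Abstract**

A baseline treatment may affect survival through a mediator that is measured repeatedly for as long as the subject lives. Zheng and van der Laan (2012) expressed the direct and indirect effects in this setting through a mediation formula and derived its efficient influence function. We give a short proof of their theorem, with or without right censoring. The mediation formula is the integral of a product of marginal densities, each raised to the power $+1$ or $-1$. Perturbing the distribution therefore multiplies the integrand by an alternating product of likelihood ratios, while the mean of the uncentered influence function is the integral of the corresponding alternating sum. The theorem follows because the product and the sum agree to first order. The proof needs no decomposition of the tangent space, no induction over visits and no point-mass perturbations. Multiple robustness amounts to cancellation within the sum. We also show that differentiability holds along every submodel that is differentiable in quadratic mean, with positivity assumed only at the base distribution.

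**Keywords:** mediation formula, survival, time-dependent mediator, right censoring, efficient influence function, pathwise differentiability, multiple robustness.

## 1. INTRODUCTION

Mediation analysis asks how much of the effect of a treatment passes through a given intermediate variable. When the outcome is a failure time and the mediator changes over time, the two processes are intertwined, because the mediator exists only while the subject survives. Building on the stochastic interventions of Didelez, Dawid, and Geneletti (2006), Zheng and van der Laan (2012), henceforth ZL, defined natural effects by combining the hazards of one treatment arm with the mediator distributions among survivors of the other. They deduced identification from established results. Their main result is the efficient influence function (EIF) of the resulting parameter (their Theorem 2, and Theorem 4 under censoring), on which their robust estimators rest.

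The EIF for a mediator measured once is due to Tchetgen Tchetgen and Shpitser (2012). Time-varying exposures and confounders are treated by Zheng and van der Laan (2017) and Wang et al. (2025). Such results are usually proved in one of three ways. The first splits the score into conditional scores, differentiates one factor of the likelihood at a time, and then reweights and centers each derivative so that it is orthogonal to the other scores. This is the route of ZL, and recently of Ou, He, and Nabi (2026) and Gui et al. (2026). The second works through nested regressions, by expanding each one (Díaz, Williams, and Rudolph (2023)) or by a chain rule for function-valued maps (Luedtke (2024)). The third, which is the shortest, differentiates toward a point mass or treats the data as discrete (Benkeser (2020), Hines et al. (2022), Kennedy (2022), Balkus, Testa, and Hejazi (2026)). With continuous covariates, this yields a candidate that must still be justified by a limiting argument (Ichimura and Newey (2022)) or by a separate analysis of the remainder.

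In this paper, one calculation produces the function and proves that it is the gradient. For $\tilde P$ near $P$, we establish two exact identities,

$$
\Psi(\tilde P)=\int\prod_j L_j^{\sigma_j}\,d\nu,
\qquad
\Psi(P)+\tilde P D^*(P)=\int\sum_j\sigma_jL_j\,d\nu. \tag{1}
$$

Here $\Psi$ is the mediation formula, $D^*$ is the function of ZL, and $\nu$ is a measure of mass at most one. The $L_j$ are likelihood ratios of marginal distributions, and the signs $\sigma_j=\pm1$ add up to one. It then remains only to observe that $\sum_j\sigma_jx_j$ is the tangent to $\prod_jx_j^{\sigma_j}$ at $(1,\dots,1)$.

The closest antecedent we know is Example 5 of Hines et al. (2022). They write the treatment-specific mean in terms of three marginal densities and differentiate it toward a point mass. Benkeser (2020) uses a similar representation for discrete mediation parameters, and Vowels et al. (2022) consider general identification formulas. We borrow the idea of working with marginals. We also use two standard facts: the likelihood ratio of a statistic is a conditional expectation, and a second-order remainder implies pathwise differentiability (see Kennedy (2022)). Our contribution is the pair (1), which makes the marginal representation a complete proof for arbitrary covariates and any number of visits.

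Section 2 states the theorem and the robustness properties for uncensored data, and Section 3 adds right censoring. Section 4 compares the argument with earlier ones. The whole proof of the main theorem is in Appendix A1. The other appendices, which it does not use, treat robustness, general submodels and identification.

## 2. NO RIGHT CENSORING

### 2.1 Data and parameters of interest

We observe $O=(W,A,(Z_t,dN_t:t=1,\dots,\tau))$, in this time order. The covariate $W$ has an arbitrary distribution $Q_W$, and $A$ is a discrete treatment. At visit $t$, $Z_t$ is the mediator and $dN_t$ indicates failure. All variables are degenerate after failure. Like ZL, we write the formulas for a discrete mediator. Continuous mediators are covered by the remark at the end of Appendix A1.

Let $R_t$ be the event that the subject is still at risk at visit $t$. Put $H_t=(W,Z_1,\dots,Z_t)$, so that $H_0=W$. Fix two treatment levels $a,a'$, possibly equal, and a horizon $k\le\tau$ (the $t_0$ of ZL). For $b\in\{a,a'\}$, define

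$$
\begin{aligned}
\pi_t^b&=P(A=b\mid W),\\
g_t^b&=P(Z_t=z_t\mid H_{t-1},A=b,R_t), & G_t^b&=\textstyle\prod_{s\le t}g_s^b,\\
q_t^b&=P(dN_t=0\mid H_t,A=b,R_t), & S_t^b&=\textstyle\prod_{s\le t}q_s^b.
\end{aligned}
$$

We regard these as functions of the history $(w,z_1,\dots,z_t)$, and empty products equal one. The index $t$ on $\pi$ will matter only in Section 3. In the notation of ZL, $\pi=g_A$, $g=g_Z$, $q=1-Q_{dN}$ and $S=\bar Q_N$.

The *mediation formula* is

$$
\Psi(P)=\Psi_{a,a'}(P)=E_{Q_W}\sum_{z_1,\dots,z_k}G_k^{a'}S_k^a.
$$

Under the assumptions recalled in Appendix A4, it is the probability of surviving beyond visit $k$ when treatment is set to $a$ and the mediators are drawn as under $a'$. The natural direct and indirect effects are $\Psi_{1,0}-\Psi_{0,0}$ and $\Psi_{1,1}-\Psi_{1,0}$.

For $0\le t\le k$, define two functions of $H_t$ with values in $[0,1]$:

$$
V_t=\sum_{z_{t+1},\dots,z_k}\ \prod_{s=t+1}^k g_s^{a'}q_s^a,
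\qquad
\phi_{t+1}=S_t^aV_t. \tag{2}
$$

Thus $V_k=1$, and $\phi_t$ is what ZL call the conditional mediation formula at $t$.

### 2.2 Semiparametric inference

#### 2.2.1. Efficient influence functions

The model places no restrictions on the conditional distributions of the variables in $O$. Write $Pf$ for $E_Pf(O)$. We consider paths satisfying

$$
dP_\varepsilon/dP=1+\varepsilon\xi+o(\varepsilon)\quad\text{uniformly}, \tag{3}
$$

where the score $\xi$ is bounded and has mean zero. These include the paths of ZL, which multiply each conditional density by a factor $1+\varepsilon\xi_i$. Indeed, such a factor is nonnegative for small $\varepsilon$ of both signs only if $\xi_i$ is bounded. Unbounded scores are covered in Section 3.2.

A gradient is a mean-zero $D\in L^2(P)$ such that $\frac{d}{d\varepsilon}\Psi(P_\varepsilon)|_{\varepsilon=0}=P(D\xi)$ along every path. The scores in (3) are dense among the mean-zero functions in $L^2(P)$. Hence there is at most one gradient, and if it exists it is the EIF (van der Vaart (1998), Section 25.3).

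**Theorem 1** (ZL, Theorem 2). *Suppose that for some $\delta>0$, all $t\le k$ and all histories:*

*P1. $P(A=b\mid W)>\delta$ for $b\in\{a,a'\}$;*

*P2. $g_t^a>\delta$;*

*P3. $q_t^{a'}>\delta$.*

*Put $C_t=G_t^{a'}V_t/(\pi_t^aG_t^a)$. Then $\Psi$ is pathwise differentiable at $P$, with efficient influence function*

$$
\begin{aligned}
D^*(P)={}&-\sum_{t=1}^k I(A=a,R_t)\,C_t\,\{dN_t-(1-q_t^a)\}\\
&+\sum_{t=1}^k I(A=a',R_t)\,\frac{\phi_{t+1}-\phi_t}{\pi_t^{a'}S_{t-1}^{a'}}+\phi_1-\Psi(P).
\end{aligned} \tag{4}
$$

*Proof.* See Appendix A1. □

If the bounds hold only almost everywhere, we choose versions for which they hold everywhere. The EIFs of the natural direct and indirect effects follow from (4) by subtraction.

#### 2.2.2. Robustness of the efficient influence functions

Now let $P_0$ be the true distribution and $P$ a working distribution. Call a component of $P$ *correct* if it agrees with that of $P_0$ at all visits and in both arms. We impose positivity on $P$ as well as $P_0$, so that (4) is defined and bounded.

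**Lemma 1** (ZL, Lemma 1). *Let $P$ and $P_0$ satisfy P1–P3. Then $P_0\{D^*(P)+\Psi(P)\}=\Psi(P_0)$ in each of the following cases:*

*R1. $q$ and $\phi$ are correct;*

*R2. $q$ and $\pi$ are correct;*

*R3. $g$ and $\pi$ are correct.*

*In R1 and R2, the functions $\phi_1,\dots,\phi_k$ in (4) may be specified separately, as bounded functions, instead of being computed from $P$ by (2).*

*Proof.* See Appendix A2. □

## 3. RIGHT CENSORING

Suppose now that a subject who survives visit $t$ may be censored before visit $t+1$. From here on, $R_t$ is the event that neither failure nor censoring has occurred before visit $t$. With this meaning of $R_t$, we keep the definitions of Section 2, except that

$$
\pi_t^b=P(A=b\mid W)\prod_{s<t}c_s^b,
\qquad
c_s^b=P(\text{not censored at }s\mid H_s,A=b,R_s,dN_s=0).
$$

Section 2 is the special case $c_s^b=1$.

### 3.1 Efficient influence function of the mediation formula

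**Theorem 2** (ZL, Theorem 4). *Suppose that P1–P3 hold, together with*

*P4. $c_t^b>\delta$ for $b\in\{a,a'\}$ and $t<k$.*

*Then $\Psi$ is pathwise differentiable at $P$, and its efficient influence function is (4).*

*Proof.* See Appendix A1. □

**Lemma 2** (ZL, Lemma 2). *Lemma 1 remains true under censoring when $P$ and $P_0$ satisfy P1–P4.*

*Proof.* See Appendix A2. □

### 3.2 General submodels

ZL differentiate under regularity conditions that they leave unspecified. The next result shows that no further conditions are needed for submodels that are differentiable in quadratic mean. Let $h^2(\tilde P,P)=\int(\sqrt{d\tilde P}-\sqrt{dP})^2$.

**Proposition 1.** *Let $P$ satisfy P1–P4. There is a constant $K$, depending only on $k$ and $\delta$, such that*

$$
|\Psi(\tilde P)-\Psi(P)-\tilde PD^*(P)|\le K\,h^2(\tilde P,P)
$$

*for every distribution $\tilde P$ of $O$, whichever versions of its conditional distributions are used in $\Psi(\tilde P)$. Consequently, the derivative of $\Psi$ is $P\{D^*(P)\xi\}$ along every path that is differentiable in quadratic mean at $P$ with score $\xi$.*

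*Proof.* See Appendix A3. □

## 4. SUMMARY AND DISCUSSION

The proof of Theorems 1 and 2 consists of a list of marginal densities, a change of measure and Taylor's theorem for a monomial. Unlike a score calculation, it never introduces conditional scores, so there is no centering or orthogonality to verify. The residuals in (4) arise simply by pairing each numerator with its denominator. Unlike a proof through nested regressions, it does not track how $\phi_t$ changes with $P$. Unlike a point-mass calculation, it needs no later justification, since (1) already gives the remainder exactly.

The argument also explains the robustness conditions. The function $D^*(P)+\Psi(P)$ is an alternating sum of $4k+1$ nonnegative terms, each of which has mean $\Psi(P)$ under $P$. Under $P_0$, conditions R1–R3 are three ways of cancelling $4k$ of the means in pairs, leaving one that equals $\Psi(P_0)$.

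Like the theorem of ZL, our argument is confined to finitely many visits. In continuous time the finite product would become a product integral, which would require further analysis.

## APPENDIX A1

### Proof of Theorems 1 and 2

It suffices to prove Theorem 2.

**Step 1: the marginal densities.** All densities are taken with respect to $Q_W$ times counting measure. Let $\nu$ be the measure on histories $(w,z_1,\dots,z_k)$ with density $G_k^{a'}S_k^a$. Its mass is $\Psi(P)\le1$. By (2), the density of $H_t$ under $\nu$ is

$$
G_t^{a'}\phi_{t+1}=G_t^{a'}S_t^aV_t. \tag{5}
$$

The table below has one baseline row and four rows for each $t=1,\dots,k$. Row $j$ specifies a sign $\sigma_j$, an event $E_j$, a statistic $X_j$ and a weight $\rho_j$. It also records the density $f_j$ of the measure $P(X_j\in\cdot\,,E_j)$, obtained by multiplying conditional probabilities in time order.

| $j$ | $\sigma_j$ | $E_j$ | $X_j$ | $f_j$ | $\rho_j$ |
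|---|---|---|---|---|---|
| $0$ | $+1$ | the sure event | $H_0$ | $1$ | $\phi_1$ |
| $(t,1)$ | $-1$ | $A=a',\ R_t$ | $H_{t-1}$ | $\pi_t^{a'}S_{t-1}^{a'}G_{t-1}^{a'}$ | $\phi_t/(\pi_t^{a'}S_{t-1}^{a'})$ |
| $(t,2)$ | $+1$ | $A=a',\ R_t$ | $H_t$ | $\pi_t^{a'}S_{t-1}^{a'}G_t^{a'}$ | $\phi_{t+1}/(\pi_t^{a'}S_{t-1}^{a'})$ |
| $(t,3)$ | $-1$ | $A=a,\ R_t$ | $H_t$ | $\pi_t^aS_{t-1}^aG_t^a$ | $q_t^aC_t$ |
| $(t,4)$ | $+1$ | $A=a,\ R_t,\ dN_t=0$ | $H_t$ | $\pi_t^aS_t^aG_t^a$ | $C_t$ |

The weights are chosen so that, by (5), *$\rho_jf_j$ is the density of $X_j$ under $\nu$* in every row. Adding the rows with their signs and comparing with (4) gives

$$
\sum_j\sigma_jI(E_j)\rho_j(X_j)=\Psi(P)+D^*(P). \tag{6}
$$

**Step 2: the sum and the product.** Let $d\tilde P=L\,dP$, where $\eta=\|L-1\|_\infty\le1/2$. By the definition of conditional expectation, passing from $P$ to $\tilde P$ replaces $f_j$ by $L_jf_j$, where

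$$
L_j(x)=E_P(L\mid X_j=x,E_j),\qquad |L_j-1|\le\eta.
$$

We set $L_j=1$ where $f_j=0$. Therefore

$$
\tilde P\{I(E_j)\rho_j(X_j)\}=\int\rho_jL_jf_j=\int L_j\,d\nu. \tag{7}
$$

Together with (6), this proves the second identity in (1).

Next, $\nu$ is built from $Q_W$ and the factors

$$
g_t^{a'}=f_{t,2}/f_{t,1},\qquad q_t^a=f_{t,4}/f_{t,3},\qquad t=1,\dots,k.
$$

Passing to $\tilde P$ multiplies $Q_W$ by $L_0$, and these factors by $L_{t,2}/L_{t,1}$ and $L_{t,4}/L_{t,3}$. It thus multiplies $\nu$ by $\prod_jL_j^{\sigma_j}$, which proves the first identity in (1). Zero denominators cause no difficulty. By P1–P4, one can occur only after an earlier factor in the sequence $g_1^{a'},q_1^a,g_2^{a'},\dots$ has vanished. The first factor to vanish has a positive denominator, so it vanishes under both distributions.

**Step 3: linearization.** Since $\sum_j\sigma_j=1$, the tangent to $\prod_jx_j^{\sigma_j}$ at $(1,\dots,1)$ is $1+\sum_j\sigma_j(x_j-1)=\sum_j\sigma_jx_j$. By Taylor's theorem, there is a constant $\kappa$, depending only on $k$, such that

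$$
\Big|\prod_jx_j^{\sigma_j}-\sum_j\sigma_jx_j\Big|\le\kappa\max_j|x_j-1|^2
\qquad\text{on }[1/2,2]^{4k+1}. \tag{8}
$$

Subtracting the two identities in (1) now yields

$$
|\Psi(\tilde P)-\Psi(P)-\tilde PD^*(P)|\le\kappa\eta^2.
$$

Taking $\tilde P=P$ gives $PD^*(P)=0$. Taking $\tilde P=P_\varepsilon$ as in (3) gives

$$
\Psi(P_\varepsilon)-\Psi(P)=\varepsilon P\{D^*(P)\xi\}+o(\varepsilon).
$$

By P1–P4, $D^*(P)$ is bounded. It is therefore a gradient, and hence the EIF. □

**Remark.** For a continuous mediator, read $g_t^b$ as a density with respect to a $\sigma$-finite measure and read the sums as integrals. Only the boundedness of $D^*(P)$ can fail. By (7) with $L=1$, this function is still integrable, so the derivative formula stands. Thus (4) is the EIF whenever its variance is finite. Otherwise no gradient exists, because any gradient must have the same integral as $D^*(P)$ against every bounded function.

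## APPENDIX A2

### Proof of Lemmas 1 and 2

Mark the components of $P_0$ with a tilde, and let $M_j=P_0\{I(E_j)\rho_j(X_j)\}$. By (6), we must show that

$$
M_0+\sum_{t=1}^k(M_{t,2}-M_{t,1})+\sum_{t=1}^k(M_{t,4}-M_{t,3})=\Psi(P_0). \tag{9}
$$

For a function $u$ of $H_t$, write $\langle u\rangle=E_{\tilde Q_W}\sum_{z_1,\dots,z_t}u$. Then $M_j=\langle\rho_j\tilde f_j\rangle$, and the table shows two cancellations.

- If $q$ is correct, then $M_{t,3}=M_{t,4}$. This holds under R1 and R2.
- If $\phi_t=\sum_{z_t}\tilde g_t^{a'}\phi_{t+1}$, then $M_{t,1}=M_{t,2}$. By (2), this holds under R1 and R3.

Under R1, only $M_0=\langle\tilde\phi_1\rangle=\Psi(P_0)$ remains in (9).

Under R2, we have $M_{t,1}=\langle\tilde G_{t-1}^{a'}\phi_t\rangle$ and $M_{t,2}=\langle\tilde G_t^{a'}\phi_{t+1}\rangle$. Hence $M_0=M_{1,1}$, and $M_{t,2}=M_{t+1,1}$ for $t<k$. What remains is $M_{k,2}=\langle\tilde G_k^{a'}\tilde S_k^a\rangle=\Psi(P_0)$.

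Under R3, put $B_t=\langle\tilde G_t^{a'}\tilde S_t^aV_t\rangle$. Then $M_0=B_0$ and $M_{t,4}=B_t$. Since $\sum_{z_t}g_t^{a'}q_t^aV_t=V_{t-1}$, we also have $M_{t,3}=B_{t-1}$. What remains is $B_k=\Psi(P_0)$. □

## APPENDIX A3

### Proof of Proposition 1

Write $m=4k+1$ and $h^2=h^2(\tilde P,P)$. All constants below depend only on $k$ and $\delta$. The weights $\rho_j$ are bounded by such a constant. We use two elementary properties of the Hellinger distance: it does not increase on passing to a statistic, and every $P$-null event has $\tilde P$-probability at most $h^2$.

**Lower bound.** Let $F(x)=\prod_jx_j^{\sigma_j}$ on $[1/2,2]^m$, and let $F=0$ elsewhere. Put $r(x)=\sum_j(\sqrt{x_j}-1)^2$. There is a constant $\kappa'$ such that

$$
F(x)\ge\sum_j\sigma_jx_j-\kappa'r(x)\qquad\text{for all }x\in[0,\infty)^m. \tag{10}
$$

Inside the cube, this follows from (8) and $|x_j-1|\le3|\sqrt{x_j}-1|$. Outside it, $r(x)\ge1/12$, and so $\sum_j\sigma_jx_j\le2m+2r(x)\le(24m+2)r(x)$.

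As reference measure for $W$, take one that dominates its law under both distributions. This multiplies the $f_j$ and the density of $\nu$ by a common factor, and leaves the $\rho_j$ unchanged. Define $L_j=\tilde f_j/f_j$ on $\{f_j>0\}$, a set of full $\nu$-measure. Where all the $L_j$ lie in $[1/2,2]$, the product calculation of Appendix A1 applies. Elsewhere the integrand of $\Psi(\tilde P)$ is nonnegative. Thus, by (10),

$$
\Psi(\tilde P)\ge\int F\big((L_j)_j\big)\,d\nu
\ge\sum_j\sigma_j\int L_j\,d\nu-\kappa'\sum_j\int(\sqrt{L_j}-1)^2\,d\nu.
$$

The integral $\int L_j\,d\nu$ differs from $\tilde P\{I(E_j)\rho_j(X_j)\}$ only by the contribution of the $P$-null event $E_j\cap\{f_j(X_j)=0\}$. This contribution is at most $\|\rho_j\|_\infty h^2$. Moreover,

$$
\int(\sqrt{L_j}-1)^2\,d\nu\le\int\rho_j\Big(\sqrt{\tilde f_j}-\sqrt{f_j}\Big)^2\le\|\rho_j\|_\infty h^2.
$$

By (6), the remainder $\Psi(\tilde P)-\Psi(P)-\tilde PD^*(P)$ is therefore at least $-K'h^2$ for a constant $K'$.

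**Upper bound.** Define

$$
\Theta_t(P)=E_{Q_W}\sum_{z_1,\dots,z_t}G_t^{a'}S_{t-1}^a(1-q_t^a),
$$

so that $\Psi+\sum_{t\le k}\Theta_t=1$ identically. The parameter $\Theta_t$ is the mediation formula with horizon $t$ and with the two values of $dN_t$ interchanged. The arguments above use P3 and P4 only at visits before the horizon, so they apply to $\Theta_t$. It has a bounded gradient $D_t$, and its remainder is at least $-K'h^2$, after enlarging $K'$ if necessary.

By uniqueness of gradients, $D^*(P)+\sum_tD_t=0$ outside a $P$-null set. The $k+1$ remainders thus add up to $-\tilde P\{D^*(P)+\sum_tD_t\}=O(h^2)$. Since each is at least $-K'h^2$, each is also at most a constant times $h^2$.

**Paths.** Suppose that $\sqrt{dP_\varepsilon}=\sqrt{dP}+\frac12\varepsilon\xi\sqrt{dP}+o(\varepsilon)$ in $L^2$. Then $h^2(P_\varepsilon,P)=O(\varepsilon^2)$. Because $D^*=D^*(P)$ is bounded and has mean zero,

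$$
P_\varepsilon D^*=\int D^*(\sqrt{dP_\varepsilon}-\sqrt{dP})(\sqrt{dP_\varepsilon}+\sqrt{dP})=\varepsilon P(D^*\xi)+o(\varepsilon).
$$

This proves the last assertion. □

## APPENDIX A4

### Identification of the mediation formula

For completeness, we verify the causal interpretation of $\Psi$ (ZL, Theorems 1 and 3). The argument is the classical factorization under sequential randomization (Robins (1986), van der Laan and Robins (2003)), and we claim no novelty for it.

Assume a structural equation model with the stated time order, whose observed distribution $P$ satisfies P1–P4. Censoring is prevented in all counterfactuals. Let $dN_t(a,\mathbf z)$ be the failure indicator when treatment and mediators are set to $a$ and $\mathbf z$. Let $Z_t(a')$ and $dN_t(a')$ be the variables obtained by setting treatment to $a'$. The experiment of interest sets $A=a$ and draws each mediator from the law of $Z_t(a')$ given $W$, the earlier mediators and survival, evaluated at the subject's current history.

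Suppose that, conditionally on $W$ and for all $\mathbf z$ and $t$:

1. $A$ is independent of $(dN_s(a,\mathbf z))_s$, and also of $(Z_s(a'),dN_s(a'))_s$.
2. Given $A=a$, $R_t$ and past mediators $z_1,\dots,z_{t-1}$, the mediator at $t$ is independent of $(dN_s(a,\mathbf z))_{s\ge t}$, both in the observed data and in the experiment.
3. Given $A$, $R_t$, $dN_t=0$ and mediators $z_1,\dots,z_t$, censoring at $t$ is independent of $(dN_s(a,\mathbf z))_{s>t}$ in arm $a$, and of $(Z_s(a'),dN_s(a'))_{s>t}$ in arm $a'$.

Then the probability of surviving beyond visit $k$ in the experiment is $\Psi(P)$.

*Proof.* Condition on $W$ and fix $\mathbf z$. Let $B$ be the event that $dN_s(a,\mathbf z)=0$ for all $s\le k$. Observed survival through $k$ in arm $a$ with mediators $\mathbf z$ is the intersection of the events

$$
B,\quad A=a,\quad Z_1=z_1,\quad\text{no censoring at }1,\quad\dots,\quad Z_k=z_k.
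$$

Multiply their conditional probabilities in this order. At each step, the part of $B$ concerning the past is observed survival, and the part concerning the future can be dropped from the conditioning by assumptions 1–3. The product is $P(B\mid W)\pi_k^aG_k^a$. It also equals $f_{k,4}$, so $P(B\mid W)=S_k^a$.

Next let $B'$ be the event of reaching visit $t$ under $a'$ with mediators $z_1,\dots,z_t$. Follow $B'$ by $A=a'$ and by absence of censoring before $t$. The same argument gives $P(B'\mid W)\pi_t^{a'}=f_{t,2}$, so $P(B'\mid W)=S_{t-1}^{a'}G_t^{a'}$. Normalizing over $z_t$ shows that the experiment draws from $g_t^{a'}$ wherever $G_{t-1}^{a'}>0$.

Finally, apply the first factorization within the experiment. The conditional probability of surviving with mediators $\mathbf z$ is $P(B\mid W)G_k^{a'}=S_k^aG_k^{a'}$. Summing over $\mathbf z$ and averaging over $W$ gives $\Psi(P)$. □
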